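# A Short Steady State Analysis of the $(\mu/\mu_I,\lambda)$-$\sigma$-Self-Adaptation Evolution Strategy with Repair by Projection on a Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $(\mu/\mu_I,\lambda)$-$\sigma$-self-adaptation evolution strategy (ES) with repair by projection is considered for a linear function on a circular cone. Spettel and Beyer found, through a long chain of approximations, that in the steady state of its deterministic evolution equations this ES performs as on the sphere model. Their result is proved here by a short argument with error bounds. The regime is that of their analysis: fixed population sizes, high dimension, a narrow cone, short mutations, a sufficiently small learning parameter, and rarely feasible offspring. The proof yields the steady state mutation strength, the progress rate, and the distance from the cone boundary. Such a steady state is also shown to exist when the cone parameter $\xi$ is large, but small compared with the dimension $N$ and with $\tau^{-2}$, where $\tau$ is the learning parameter.

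## I. Introduction

Much of what is known about evolution strategies under constraints comes from model problems whose dynamics can be computed. Such models show how repair interacts with mutation strength control, and they suggest parameter settings. Their lessons are easier to trust and to transfer when the calculation is short and its errors are controlled.

Repair at a single linear constraint was studied by Arnold [2], who later treated a cone with resampling of infeasible offspring [3]. Spettel and Beyer analyzed projection onto the cone for the self-adaptive $(1,\lambda)$-ES [4] and then for the $(\mu/\mu_I,\lambda)$-ES [1]. The main result of [1] is that the steady state has the progress rate known from the sphere model [9], [10], with a normalized mutation strength that is $\sqrt{1+\xi}$ times as large.

The derivation in [1] imports an approximate distribution of the repaired fitness from [4]. It then evaluates nested order statistics integrals for the first moment, the second moment, and the self-adaptation response, each in two cases. The approximation errors are not bounded. This derivation, whose progress rates are reused in [5], appears to be the only one available.

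For unconstrained problems, rigorous tools exist. Akimoto, Auger, and Hansen [6] bound the error of one-generation formulas on quadratic functions. Linear convergence of the stochastic process itself is proved for related strategies in [7], [8].

This paper proves the steady state result of [1] without computing the distribution of the repaired fitness. As in [1], the result concerns the deterministic evolution equations, in the regime made precise in Section IV-A. The proof starts from one observation: up to a small error, a repaired offspring lies on the cone boundary, at a distance from the apex equal to a constant plus a normal variate. Three steps follow.

1. The $x$ progress rate is obtained from the Lipschitz continuity of order statistics.
2. The $r$ progress rate is obtained from the variance identity for unit vectors.
3. The self-adaptation response is obtained by shifting the mean of one Gaussian variable.

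The final formulas, the projection formula, and the steady state conditions are due to [1]. Working with unsorted offspring and Lipschitz bounds is in the spirit of [6], and the Gaussian shift is the classical exponential tilting identity. No estimate from these works is used. The error bounds and the existence statement are additions to [1].

Sections II and III specify the problem and the algorithm. Section IV derives the one-generation behavior and then the steady state theorem. Section V draws the consequences.

## II. Optimization Problem

Points of $\mathbb R^N$, $N\ge2$, are written $(x,\mathbf y)$ with $x\in\mathbb R$ and $r=\|\mathbf y\|$. The task is to minimize $x$ over the cone

$$K=\{(x,\mathbf y):x\ge\sqrt\xi\,r\}.\tag{1}$$

Throughout, $\xi\ge1$; the derivations in [1] take $\xi\gg1$. The half-angle $\alpha$ of the cone satisfies $\tan\alpha=1/\sqrt\xi$, $\sin\alpha=1/\sqrt{1+\xi}$, and $\cos^2\alpha\ge1/2$.

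Consider a point $(\tilde x,\tilde r\boldsymbol\omega)$ with $\tilde r>0$ and $\|\boldsymbol\omega\|=1$. The vector $\mathbf t=(\cos\alpha,\boldsymbol\omega\sin\alpha)$ runs along the boundary, and $\mathbf n=(\sin\alpha,-\boldsymbol\omega\cos\alpha)$ is the inward normal. The point equals $P\mathbf t+D\mathbf n$, where

$$P=\tilde x\cos\alpha+\tilde r\sin\alpha,\qquad D=\tilde x\sin\alpha-\tilde r\cos\alpha.\tag{2}$$

With $P^+=\max\{P,0\}$, its projection $\Pi$ onto $K$ and the first coordinate $q$ of $\Pi$ are

$$\Pi=P^+\mathbf t+D^+\mathbf n,\qquad q=\max\{\tilde x,\;P\cos\alpha,\;0\}.\tag{3}$$

Indeed, if $D\ge0$, the point is feasible and $P\ge0$. If $D<0$, the nearest feasible point lies in the half-plane bounded by the axis and containing $\boldsymbol\omega$, and hence on the ray through $\mathbf t$. The formula for $q$ follows from $\tilde x=P\cos\alpha+D\sin\alpha$.

## III. Algorithm

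Let $1\le\mu<\lambda$ and $\tau>0$. One generation transforms a parent $(x,\mathbf y)\in K$ with mutation strength $\sigma>0$ as follows.

1. For $l=1,\dots,\lambda$, draw independent $\eta_l,\zeta_l\sim\mathcal N(0,1)$ and $\mathbf z_l\sim\mathcal N(\mathbf 0,\mathbf I_{N-1})$.
2. Set $\tilde\sigma_l=\sigma e^{\tau\eta_l}$ and form the offspring $(\tilde x_l,\tilde r_l\boldsymbol\omega_l)=(x,\mathbf y)+\tilde\sigma_l(\zeta_l,\mathbf z_l)$.
3. Compute the repaired offspring $\Pi_l$ and its fitness $q_l$ by (3).
4. Let $S$ be the indices of the $\mu$ smallest $q_l$, breaking ties uniformly at random. Write $\langle\cdot\rangle$ for the average over $S$.
5. Return $(x',\mathbf y')=\langle\Pi\rangle$ and $\sigma'=\langle\tilde\sigma\rangle$, and put $r'=\|\mathbf y'\|$.

The new parent is feasible because $K$ is convex.

## IV. Theoretical Analysis

### A. The Dynamical Systems Approach

By rotational symmetry, the law of $(x',r',\sigma')$ depends only on the state $(x,r,\sigma)$, which is taken to be feasible with $r>0$. The normalized progress rates, the self-adaptation response (SAR), and the normalized mutation strength are

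$$\varphi_x^*=N\Big(1-\frac{\mathrm Ex'}x\Big),\quad \varphi_r^*=N\Big(1-\frac{\mathrm Er'}r\Big),\quad \psi=\frac{\mathrm E\sigma'}\sigma-1,\quad \sigma^*=\frac{N\sigma}r.\tag{4}$$

The following abbreviations are used:

$$s=\frac{\sigma^*}{\sqrt{1+\xi}},\quad \beta=\frac{\sigma^{*2}}N,\quad \bar r=r\sqrt{1+\beta},\quad G=\sqrt{\frac{1+\beta/\mu}{1+\beta}}.\tag{5}$$

The errors are measured by the quantity $\varepsilon$ in

$$b=\frac{\bar r-x\tan\alpha}{\sigma},\quad \delta_0=\tau+\frac1{\sqrt N},\quad \delta=(1+\sigma^*)\delta_0,\quad \varepsilon=\delta+e^{-b}.\tag{6}$$

Smallness of $\varepsilon$ expresses the assumptions of [1].

- The condition $\delta\to0$ says that $N\to\infty$, $\sigma^{*2}\ll N$, and $\tau(1+\sigma^*)\ll1$. The last requirement is what allows $\tilde\sigma_l$ to be replaced by $\sigma$ in the distribution of $\tilde r_l$, as is done in [1]. It follows from the first two for the usual choice $\tau\propto N^{-1/2}$.
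- Given $\delta\to0$, the condition $b\to\infty$ is equivalent to the assumption that the offspring feasibility probability $P_{\rm feas}$ tends to $0$. This is shown in (14).

For a random variable or vector $X$, the notation $X=O(\rho)$ means $(\mathrm E\|X\|^k)^{1/k}\le C_k\rho$ for every $k\ge1$, where $C_k$ depends only on $k,\mu,\lambda$. Such bounds may be multiplied, by Hölder's inequality. They also pass to maxima over the $\lambda$ offspring, so **they remain valid after selection**.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $u_1,\dots,u_\lambda$ be independent standard normal variables, and let $U$ be the $\mu$-th smallest of $u_2,\dots,u_\lambda$. Define

$$c=\frac\lambda\mu\mathrm E[\phi(U)],\qquad e^{1,1}_{\mu,\lambda}=-\frac\lambda\mu\mathrm E[U\phi(U)],\qquad a=\frac12+e^{1,1}_{\mu,\lambda}.\tag{7}$$

The density of $U$, multiplied by $\lambda/\mu$, is $(\lambda-\mu)\binom\lambda\mu\phi\,\Phi^{\mu-1}(1-\Phi)^{\lambda-\mu-1}$. After a reflection of the integration variable, (7) therefore gives the usual progress coefficients $c=c_{\mu/\mu,\lambda}$ and $e^{1,1}_{\mu,\lambda}$ of [9].

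Two facts are needed. First, the average of the $\mu$ smallest $u_l$ has expectation $\frac\lambda\mu\mathrm E[u_1\mathbf 1_{u_1<U}]=-c$. Second, $a>0$. To see this, note that $u\phi(u)\le\Phi(u)-\frac12<\frac12\Phi(u)$ for $u\ge0$, that $u\phi(u)<0$ for $u<0$, and that $\mathrm E\Phi(U)=\mu/\lambda$.

### B. The Microscopic Aspects

Assume $\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le1$ is a sufficiently small constant depending on $\mu,\lambda$. Then $b\ge0$. By scale invariance, let $\sigma=1$, so that

$$r=N/\sigma^*,\qquad \bar r^2=r^2+N,\qquad \sqrt\beta\le\delta,\qquad 1/r\le\delta.$$

Put $p=x\cos\alpha+\bar r\sin\alpha$. Then

$$p\cos\alpha=x+b\sin\alpha\cos\alpha,\qquad p\sin\alpha=\bar r-b\cos^2\alpha.\tag{8}$$

Together with feasibility, this gives

$$r\le x\tan\alpha\le p\sin\alpha\le\bar r\le\sqrt2\,r,\qquad p\ge N/s.\tag{9}$$

Consider one offspring and drop its index. Put $\mathbf w=\tilde\sigma\mathbf z$ and $\chi=\mathbf z\cdot\mathbf y/r$. The variables

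$$u=\zeta\cos\alpha+\chi\sin\alpha,\qquad v=\zeta\sin\alpha-\chi\cos\alpha$$

are standard normal. Since $\tilde\sigma=1+O(\tau)$, $\|\mathbf z\|^2=N+O(\sqrt N)$, and $N\delta_0\le r\delta$,

$$\mathbf w\cdot\mathbf y=r(\chi+O(\delta)),\qquad \|\mathbf w\|^2=N+O(r\delta).\tag{10}$$

Hence $\tilde r^2-\bar r^2=2r(\chi+O(\delta))$. Division by $\tilde r+\bar r\ge r$ shows that $\tilde r-\bar r=O(1)$. The identity $2\bar r(\tilde r-\bar r)=\tilde r^2-\bar r^2-(\tilde r-\bar r)^2$ sharpens this to

$$\tilde r=\bar r+\chi+O(\delta).\tag{11}$$

Inserting (11) and $\tilde x=x+\zeta+O(\tau)$ into (2) yields

$$P=p+u+O(\delta),\qquad D=-b\cos\alpha+v+O(\delta).\tag{12}$$

Now $P^+-P\le(P-p)^2/p=O(\delta)$. Moreover, $t^+\le e^{2t}$ for all real $t$, so

$$D^+\le(v-b/2)^++O(\delta)\le e^{2v-b}+O(\delta)=O(\varepsilon).$$

Thus (3) becomes the basic estimate

$$\boxed{\;\Pi=(p+u)\,(\cos\alpha,\;\boldsymbol\omega\sin\alpha)+O(\varepsilon).\;}\tag{13}$$

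The estimates (10)–(12) require only $\delta\le1$. Under this condition, the error in $D$ exceeds $\sqrt\delta$ with probability $O(\delta)$, and therefore

$$P_{\rm feas}=\Pr[D\ge0]=\Phi(-b\cos\alpha)+O(\sqrt\delta).\tag{14}$$

#### 1) Derivation of the $x$ Progress Rate

By (13), $q_l=(p+u_l)\cos\alpha+O(\varepsilon)$. The average of the $\mu$ smallest of $\lambda$ numbers is 1-Lipschitz in the maximum norm. With (8), it follows that

$$\mathrm Ex'=(p-c)\cos\alpha+O(\varepsilon)=x+(b\sin\alpha-c)\cos\alpha+O(\varepsilon).\tag{15}$$

Introduce $\Delta=(x\tan\alpha-r/G)/\sigma$, which will turn out to be nearly zero in the steady state. Since $r/G=\bar r/\sqrt{1+\beta/\mu}$ and $r\beta=\sigma^*$,

$$b=\bar r-r/G-\Delta=\frac{\sigma^*}{2\mu}(1+O(\beta))-\Delta.\tag{16}$$

By (9), $N\cos\alpha/x=sr/(x\tan\alpha)=s(1+O(\beta))$. Substitution into (15) gives

$$\varphi_x^*=cs-\frac{s^2}{2\mu}+O\big((\varepsilon+|\Delta|)\,s(1+s)\big).\tag{17}$$

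#### 2) Derivation of the $r$ Progress Rate

By (11), $\bar r\boldsymbol\omega_l=\mathbf y+\mathbf w_l+O(1)$. For $l\ne m$, one has $\|\mathbf w_l-\mathbf w_m\|=\sqrt{2N}(1+O(\delta_0))$. Therefore

$$\|\boldsymbol\omega_l-\boldsymbol\omega_m\|^2=\frac{2\beta}{1+\beta}(1+O(\delta_0)).$$

Since the $\boldsymbol\omega_l$ are unit vectors and $\beta\delta_0\le\delta/r$,

$$\|\langle\boldsymbol\omega\rangle\|^2=1-\frac1{2\mu^2}\sum_{l,m\in S}\|\boldsymbol\omega_l-\boldsymbol\omega_m\|^2=G^2+O(\delta/r).$$

As $G\ge1/\sqrt2$, this implies $\|\langle\boldsymbol\omega\rangle\|=G+O(\delta/r)$.

By (13), $\mathbf y'=\langle q\boldsymbol\omega\rangle\tan\alpha+O(\varepsilon)$. Also $q_l-x'=O(1)$ and $\boldsymbol\omega_l-\langle\boldsymbol\omega\rangle=O(\delta)$, so

$$\langle q\boldsymbol\omega\rangle=x'\langle\boldsymbol\omega\rangle+\big\langle(q-x')(\boldsymbol\omega-\langle\boldsymbol\omega\rangle)\big\rangle=x'\langle\boldsymbol\omega\rangle+O(\delta).$$

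Finally, $0\le x'\tan\alpha=p\sin\alpha+O(1)=O(r)$. Taking norms gives

$$r'=Gx'\tan\alpha+O(\varepsilon).\tag{18}$$

Because $x\ge r\ge1/\delta$, (15) implies $\mathrm Ex'\ge x/2$ for small $\varepsilon_0$. Thus the two progress rates are related by

$$x\,\frac{\mathrm Er'}{\mathrm Ex'}-r=G\Delta+O(\varepsilon).\tag{19}$$

#### 3) Derivation of the SAR

Suppose that the first offspring alone uses the mutation strength $\tilde\sigma=e^{\tau\eta_1+h}$, and put $F(h)=\frac\lambda\mu\Pr[1\in S]$. By symmetry, $F(0)=1$, and for the unmodified ES, $1+\psi=\frac\lambda\mu\mathrm E[e^{\tau\eta_1}\mathbf 1_{1\in S}]$. The identity $e^{\tau\eta}\phi(\eta)=e^{\tau^2/2}\phi(\eta-\tau)$ then gives the exact formula

$$1+\psi=e^{\tau^2/2}F(\tau^2).\tag{20}$$

It remains to follow $F$ over $0\le h\le\tau^2$. On this interval $\tilde\sigma^{\pm1}=1+O(\tau)$, so (10)–(13) hold uniformly in $h$. Unindexed variables now refer to the first offspring.

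Let $T$ be the $\mu$-th smallest of $q_2,\dots,q_\lambda$. By (13) and Lipschitz continuity, $T=(p+U)\cos\alpha+O(\varepsilon)$. The event $T=0$ forces some $P_l\le0$. By (9), (12), and Chebyshev's inequality, it has probability $O(s^2/N^2)$.

If $T>0$, the first offspring is selected exactly when $q<T$, apart from a null event. By (3), this means $\zeta<A$, where

$$A=\frac1{\tilde\sigma}\Big(\min\Big\{T,\;\frac T{\cos^2\alpha}-\tilde r\tan\alpha\Big\}-x\Big).$$

Since $A$ is independent of $\zeta$,

$$F(h)=\frac\lambda\mu\mathrm E\,\Phi(A)+O(s^2/N^2).\tag{21}$$

The second entry of the minimum exceeds the first by $H\tan\alpha$, where, by (8) and (11),

$$H=T\tan\alpha-\tilde r=-b\cos^2\alpha+U\sin\alpha-\chi+O(\varepsilon).$$

As in the estimate of $D^+$,

$$(1+H)^+\le e^{2(1+U\sin\alpha-\chi)-b}+O(\varepsilon)=O(\varepsilon).$$

Hence both $H^+$ and $\mathbf 1_{H\ge0}$ are $O(\varepsilon)$. The minimum may thus be replaced by its second entry. Using $p/\cos\alpha=x+\bar r\tan\alpha$, one obtains

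$$A=A_0+O(\varepsilon),\qquad A_0=\frac{U-\chi\sin\alpha}{\cos\alpha}.$$

Let a dot denote the derivative with respect to $h$. Then $\dot{\tilde r}=\mathbf w\cdot\boldsymbol\omega=O(\sqrt N)$, and (10) gives

$$\tilde r\dot{\tilde r}=\mathbf w\cdot\mathbf y+\|\mathbf w\|^2=r(\chi+\sigma^*+O(\delta)).$$

By (11), $\dot{\tilde r}(1-\tilde r/r)=O\big(\sqrt N(\beta+1/r)\big)=O((1+\sigma^*)\delta)$. Consequently, $\dot{\tilde r}=\chi+\sigma^*+O((1+\sigma^*)\delta)$. The function $A$ is locally Lipschitz in $h$, and for almost every $h$,

$$\dot A=-A-\mathbf 1_{H<0}\,\frac{\dot{\tilde r}\tan\alpha}{\tilde\sigma}=-\frac{U+s}{\cos\alpha}+O(\varepsilon(1+s)).$$

Given $U$, the expectation of $\phi(A_0)/\cos\alpha$ over $\chi$ is the density of $\zeta\cos\alpha+\chi\sin\alpha$ at $U$, which is $\phi(U)$. Since $\phi$ is bounded and Lipschitz, (7) yields

$$\frac\lambda\mu\mathrm E[\phi(A)\dot A]=e^{1,1}_{\mu,\lambda}-cs+O(\varepsilon(1+s)).$$

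Integrating over $0\le h\le\tau^2$ and using (20), (21), and $F(0)=1$ gives

$$\psi=\tau^2\big(a-cs+O(\varepsilon(1+s))\big)+O(s^2/N^2).\tag{22}$$

### C. The Evolution Dynamics in the Deterministic Approximation

#### 1) The Evolution Equations

The deterministic evolution equations of [1] are the iteration

$$(x,r,\sigma)\mapsto(\mathrm Ex',\mathrm Er',\mathrm E\sigma').\tag{23}$$

The expectations are taken exactly here. A *steady state* is a state at which (23) preserves $r/x$ and $\sigma^*$, that is,

$$\varphi_x^*=\varphi_r^*=-N\psi.\tag{24}$$

#### 2) The ES in the Stationary State

Put $\theta=N\tau^2$. By (17) and (22), the leading part of $\varphi_x^*+N\psi$ is

$$Q(s)=\Big(cs-\frac{s^2}{2\mu}\Big)+\theta(a-cs).$$

Since $a>0$, this polynomial has exactly one positive root,

$$s_\theta=\mu c\left[(1-\theta)+\sqrt{(1-\theta)^2+\frac{2\theta a}{\mu c^2}}\,\right].\tag{25}$$

This is the known steady state value of $\sigma^*$ on the sphere model [10, Eq. (4.11)].

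The two summands of $Q$ change sign from positive to negative at $2\mu c$ and $a/c$, respectively. Hence $s_\theta$ lies between these two constants for every $\theta$. In the factorization

$$Q(s)=(s_\theta-s)M,\qquad M=\frac s{2\mu}+\frac{\theta a}{s_\theta},$$

$M$ is therefore at least a positive constant times $s+\theta$. The errors from (17) and (22) in $\varphi_x^*+N\psi$ total $O\big((\varepsilon+|\Delta|)(1+s)(s+\theta)\big)$. Thus every state with $\varepsilon\le\varepsilon_0$ satisfies

$$\frac{\varphi_x^*+N\psi}M=s_\theta-s+O\big((\varepsilon+|\Delta|)(1+s)\big).\tag{26}$$

**Theorem.** *Let $1\le\mu<\lambda$. There are constants $\varepsilon_0,C>0$, depending only on $\mu,\lambda$, such that the following holds for all $N\ge2$, $\xi\ge1$, and $\tau>0$.*

*(i) Every steady state with $\varepsilon\le\varepsilon_0$ satisfies*

$$\sigma^*=\sqrt{1+\xi}\,\big(s_\theta+O(\varepsilon)\big),\tag{27}$$

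$$\varphi_x^*=\varphi_r^*=cs_\theta-\frac{s_\theta^2}{2\mu}+O(\varepsilon),\tag{28}$$

$$\frac x{\sqrt\xi\,r}=\sqrt{\frac{1+\sigma^{*2}/N}{1+\sigma^{*2}/(\mu N)}}+O\Big(\frac{\varepsilon\sigma^*}N\Big).\tag{29}$$

*(ii) If $\xi\ge C$ and $\sqrt\xi\,(\tau+N^{-1/2})\le1/C$, such a steady state exists, with*

$$\varepsilon\le C\Big(\sqrt\xi\,(\tau+N^{-1/2})+e^{-\sqrt\xi/C}\Big).\tag{30}$$

*Proof.* (i) In a steady state, the left sides of (19) and (26) vanish. The first gives $\Delta=O(\varepsilon)$, which is (29). The second then gives $s-s_\theta=O(\varepsilon(1+s))$, which is (27) for small $\varepsilon_0$. Now (17) gives (28).

(ii) The Poincaré–Miranda theorem [11] is used. It states that two continuous functions on a rectangle have a common zero if the first is $\ge0$ on one side and $\le0$ on the opposite side, and the second behaves likewise on the other two sides.

Parametrize the states with $\sigma=1$ by $s$ and $\Delta$. For a constant $0<\kappa\le1$, consider the region

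$$s_\theta/2\le s\le2s_\theta,\qquad \max\{-\kappa,\;r-r/G\}\le\Delta\le\kappa.$$

Its states are feasible. Since $r-r/G\le0$, rescaling each $\Delta$-interval turns it into a rectangle.

On this region, $\sigma^*$ is of order $\sqrt\xi$. For large $C$, (16) gives $b\ge\sigma^*/(4\mu)-1$. Hence $\varepsilon=O(\sqrt\xi\,\delta_0+e^{-\sqrt\xi/C'})$ with $C'=C'(\mu,\lambda)$. For large $C$, this proves (30) throughout the region and makes $\varepsilon$ as small as desired.

Choose $\kappa$ so small that, for $\varepsilon\le\kappa$, the right side of (26) is positive at $s=s_\theta/2$ and negative at $s=2s_\theta$. Then choose $C$ so large that $\varepsilon\le\min\{\kappa,\varepsilon_0\}$ and that (19) has the sign of $\Delta$ at $\Delta=\pm\kappa$. Where the lower side is $\Delta=r-r/G$, one has $x\tan\alpha=r$. The left side of (19) is then $\le0$, because $r'\le x'\tan\alpha$.

The left sides of (19) and (26) are continuous in the state. Indeed, almost surely all $P_l\ne0$ and the positive $q_l$ are distinct. For a fixed tie-breaking order, $S$ is then locally constant, and dominated convergence applies. The two functions thus have a common zero, and it satisfies (24). ∎

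## V. Results and Conclusions

The theorem establishes the steady state result of [1] for fixed $\mu,\lambda$ and $\varepsilon\to0$. The right side of (28) is the steady state progress rate of the sphere model, and its leading term does not involve $\xi$. Started in a steady state, (23) multiplies $x$, $r$, and $\sigma$ by $1-\varphi_x^*/N$ in each generation.

The factor $\sqrt{1+\xi}$ in (27) has a geometric explanation. By (9), the distance $R=\sqrt{x^2+r^2}$ from the optimizer satisfies $r\le R\sin\alpha\le\bar r$. Hence $N\sigma/R=s_\theta+O(\varepsilon)$. At equal distance from the optimizer, the ES uses asymptotically the same mutation strength as on the sphere. The factor comes from normalizing by $r$ instead of $R$.

The parameter recommendations of [1] follow as well. The function $cs-s^2/(2\mu)$ has its maximum $\mu c^2/2$ at $s=\mu c$. Provided that $\mu c^2>a$, solving $Q(\mu c)=0$ for $\theta$ gives the asymptotically optimal learning parameter

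$$\hat\tau=\frac1{\sqrt{2N}}\sqrt{\frac{\mu c^2}{\mu c^2-\frac12-e^{1,1}_{\mu,\lambda}}}.$$

For this choice, (27) and (29) yield

$$\frac{\sqrt\xi\,r}x=1-\mu(\mu-1)\frac{(1+\xi)c^2}{2N}+O\Big(\frac{\varepsilon\xi}N\Big).$$

To this order, the parent stays on the boundary for $\mu=1$ and moves inside the cone for $\mu>1$.

Large $\xi$ is not a restriction added by the present proof. Every feasible state has $b\le(\bar r-r)/\sigma\le\sigma^*/2$. By (14), $P_{\rm feas}\ge\Phi(-\sigma^*/2)-O(\sqrt\delta)$. The assumption $P_{\rm feas}\to0$ therefore requires $\sigma^*\to\infty$, and under (27) this means $\xi\to\infty$. High dimension alone does not suffice. This is consistent with the deviations for small $\xi$ reported in [1].

Uniqueness and stability of the steady state are not claimed here. The transient phase, which [1] examines by numerical iteration, and the fluctuations of real runs around (23) are also left open. Since (13) is an estimate for each individual offspring, it may be useful for these questions and for other mutation strength controls, such as the one in [5].
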